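# The Effective Variance of Policy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Athey and Wager (2017) bound the regret of doubly robust policy learning over a class of Vapnik-Chervonenkis dimension $d$ by a multiple of $\sqrt{dV_*(1+\log(V_{\max}/V_*))/n}$, and leave open whether the logarithm is needed. We replace their variance term by an explicit functional $\mathcal V(L)$ of the data distribution and of the welfare $L$ lost by restricting attention to the class. Our bound holds in finite samples, implies theirs under weaker conditions, and can be smaller by an arbitrarily large factor. A local minimax lower bound shows that $\sqrt{d\,\mathcal V(L)/n}$ is the correct worst-case order at every distribution with atomless covariates and every $L>0$. When $\mathcal V(L)$ is large relative to the variance of a single policy comparison, the minimax regret is asymptotic to $\sqrt{2d\,\mathcal V(L)/n}$, including the constant. As a consequence, the logarithm cannot be removed. It multiplies only the part of $V_*$ due to treatment heterogeneity, and its exact coefficient under the square root is $1/2$.

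**Keywords:** double robustness, empirical welfare maximization, local minimax regret, misspecification, sharp constants.

## 1 Introduction

A planner who decides whom to treat is rarely free to use an arbitrary rule. Budgets, regulation and the need for transparency confine the choice to a class of policies, which usually excludes the rule that treats exactly those who benefit. This paper determines how the welfare cost of that restriction, together with the distribution of treatment effects and noise, governs the difficulty of learning the best permitted policy.

**Regret and efficient scores** We observe $n$ independent copies of $O=(X,Y,W)$, where $W\in\{\pm1\}$ is a treatment and $Y=Y(W)$ is the realized potential outcome. Treatment is unconfounded given $X$, and the propensities $e_w(x)=\mathbb P[W=w\mid X=x]$ are bounded away from zero. Write $\mu_w(x)=\mathbb E[Y(w)\mid X=x]$ and $\tau=\mu_{+1}-\mu_{-1}$. The efficient score and its conditional second moment are
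$$\Gamma=\tau(X)+W\,\frac{Y-\mu_W(X)}{e_W(X)},\qquad s^2(x)=\mathbb E[\Gamma^2\mid X=x]=\tau^2(x)+\sigma^2(x). \tag{1}$$
We assume that $V_{\max}=\mathbb E[\Gamma^2]$ is positive and finite.

A policy $\pi:\mathcal X\to\{\pm1\}$ has value $Q(\pi)=\mathbb E[\pi(X)\tau(X)]$. If $\pi^*$ maximizes $Q$ over the class $\Pi$, the regret of $\pi$ is $R(\pi)=(Q(\pi^*)-Q(\pi))/2$. The efficient variance for evaluating $\pi^*$ is the sum of a heterogeneity part and a noise part:
$$V_*=H_*+\mathbb E[\sigma^2(X)],\qquad H_*=\operatorname{Var}[\pi^*(X)\tau(X)].$$

**Existing variance bounds** Building on Manski (2004), Kitagawa and Tetenov (2018) obtained regret of order $\sqrt{d/n}$ for classes of Vapnik-Chervonenkis (VC) dimension $d$. Athey and Wager (2017, Theorem 1) showed that maximizing a cross-fitted doubly robust estimate of $Q$ gives, with probability $1-\delta$ and for large $n$,
$$R(\hat\pi)\le C_\delta\sqrt{\frac{d\,V_*\,(1+\log(V_{\max}/V_*))}{n}}. \tag{2}$$
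They require sub-Gaussian noise, uniformly consistent nuisance estimates, and $d=O(n^\beta)$ for an exponent $\beta<1/2$ that is also limited by the nuisance rates. Their lower bound concerns treatment effects that vanish at rate $1/\sqrt n$, and their footnote 8 questions the optimality of the logarithm.

Athey and Wager (2021) extend the analysis to other designs and make the constant explicit, and Zhou et al. (2023) allow several treatments. Demirer et al. (2019) obtain a bound of the form (2) in which $V_*$ is replaced by the largest variance of a comparison between two nearly optimal policies; see also Foster and Syrgkanis (2023). Luedtke and Chambaz (2020) prove faster rates when the distribution is held fixed, whereas we seek bounds that hold uniformly over its neighborhoods.

**The effective variance** Define the *shortfall* of the class as
$$L=\tfrac12\big(\mathbb E|\tau(X)|-|Q(\pi^*)|\big). \tag{3}$$
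If $\pi^*$ is at least as good as random assignment, $L$ is the welfare gap between $\pi^*$ and the unconstrained optimum $\operatorname{sign}(\tau)$. For $y>0$, let
$$v(y)=\sup\Big\{\mathbb E[s^2u]\ :\ u:\mathcal X\to[0,1],\ \ \mathbb E[|\tau|u]\le y\Big\},\qquad \mathcal V(y)=\int_0^1v(y/z)\,dz. \tag{4}$$
Thus $v(y)$ is the largest second moment of the score on a set of people who can be misassigned at welfare cost $y$. We call its average $\mathcal V$ the *effective variance*. Our main result is that, up to explicit remainders, the learner of Athey and Wager satisfies
$$R(\hat\pi)\le(1+\varepsilon)\sqrt{\frac{2d\,\mathcal V(L)}{n}}+C_\varepsilon\sqrt{\frac{(d+\log(1/\delta))\,v(L)}{n}}. \tag{5}$$

This bound implies (2), for any $d=o(n)$ and without sub-Gaussian tails. It is also optimal at each distribution separately: up to a universal constant, no learner has a better locally uniform guarantee in terms of $d$ and $L$. When $\mathcal V(L)/v(L)\to\infty$, the constant $\sqrt2$ is optimal as well.

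Section 2 states the upper bound and illustrates it. Section 3 develops the concentration inequality behind it, and Section 4 gives the lower bound. Longer proofs are in Section 6.

### 1.1 Interlude: Relation to Classification

When $\Gamma$ is a $\pm1$ label, the problem is binary classification, and the closest antecedents of our results come from that literature. Hanneke et al. (2024) show that a learner confined to the class can be forced to incur excess error of order $\sqrt{dL\log(1/L)/n}$, where $L$ is the best error in the class. Mathiasen et al. (2026) remove the logarithm for learners that may leave the class. That option is unavailable when $\Pi$ encodes constraints, so all our learners take values in $\Pi$.

Massart and Nédélec (2006) study margin conditions for classes that contain the Bayes rule. In that setting, Hanneke et al. (2026) remove the logarithm under Tsybakov's condition by treating regions with different noise levels separately.

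Our upper bound also separates regions by signal-to-noise ratio, although only in the analysis. Our lower bound is a multilevel counterpart of the construction of Hanneke et al. (2024). What we add is the functional $\mathcal V$, its optimality for arbitrary distributions of effects and noise under misspecification, and the exact constant.

## 2 From Efficient Variance to Effective Variance

Throughout, $\Pi$ has VC dimension at most $d$, with $1\le d\le n$. To avoid measure-theoretic digressions, we take $\Pi$ to be countable and assume that the maximizers below exist. The letters $c,C$ denote positive universal constants, and $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$. Their values may change between statements.

### 2.1 The Cross-Fitted Learner

We use the procedure of Athey and Wager (2017), which builds on Chernozhukov et al. (2018). Split the sample into $K$ folds. Let $\widehat\Gamma^{(-k)}$ be the score (1) with $\mu_w$ and $e_w$ estimated without fold $k$, and put $\widehat\Gamma_i=\widehat\Gamma^{(-k)}(O_i)$ for $i$ in fold $k$. Then
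$$\hat\pi\in\operatorname{argmax}_{\pi\in\Pi}\ \frac1n\sum_{i=1}^n\pi(X_i)\widehat\Gamma_i .$$
The remainder in our bound involves three quantities, in which norms integrate over a fresh observation:
$$\mathsf{err}=\max_k\|\widehat\Gamma^{(-k)}-\Gamma\|_2,\quad \mathsf{bias}=\max_k\big\|\mathbb E[\widehat\Gamma^{(-k)}-\Gamma\mid X]\big\|_1,\quad \mathsf{tail}(B)=\|\Gamma\mathbf 1\{|\Gamma|>B\}\|_2 .$$
Suppressing the fold, we have
$$\widehat\Gamma-\Gamma=\sum_{w=\pm1}w\left[(\hat\mu_w-\mu_w)\Big(1-\frac{\mathbf 1\{W=w\}}{\hat e_w}\Big)+\mathbf 1\{W=w\}(Y-\mu_w)\Big(\frac1{\hat e_w}-\frac1{e_w}\Big)\right].$$
Hence the bias in each fold is at most $\sum_w\|\hat\mu_w-\mu_w\|_2\,\|1/\hat e_w-1/e_w\|_2$. If $\hat e_w$ is bounded away from zero and the conditional variances are bounded, then $L_2$-consistency of the nuisance estimates gives $\mathsf{err}\to_p0$.

### 2.2 The Main Result

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $t\ge0$ and $B>0$, and let $y>0$ satisfy*
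$$y\ge L,\qquad y^2\ge C_\varepsilon(d+t)\,\mathcal V(y)/n. \tag{6}$$
*Then, with probability at least $1-2e^{-t}$,*
$$R(\hat\pi)\le(1+\varepsilon)\sqrt{\frac{2d\,\mathcal V(y)}n}+C_\varepsilon\left(\sqrt{\frac{(d+t)\,v(y)}n}+B\,\frac{d\log(en/d)+t}n\right)+3\Delta_B. \tag{7}$$
*Here $\Delta_B$ is the random variable defined in (14), and*
$$\mathbb E[\Delta_B]\le \mathbb E[\mathsf{bias}]+C\sqrt{Kd/n}\,\big(\mathbb E[\mathsf{err}]+\mathsf{tail}(B)\big). \tag{8}$$
*With $t=0$ and $\mathbb E[\Delta_B]$ in place of $\Delta_B$, the right side of (7) also bounds $\mathbb E[R(\hat\pi)]$.*

The learner does not use $y$, $t$ or $B$. For $L>0$, the choice $y=L$ is admissible once $n/(d+t)$ is large, which gives (5). The choice $y=L+\sqrt{C_\varepsilon(d+t)V_{\max}/n}$ is always admissible. The proof uses no property of $\Gamma$ beyond square integrability and $\mathbb E[\Gamma\mid X]=\tau(X)$.

To compare with (2), let the distribution and the class change with $n$.

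**Assumption 1.** The number of folds is fixed, $d=o(n)$, the variables $\Gamma^2$ are uniformly integrable, and $\liminf V_*>0$. Moreover, $\mathsf{err}\to_p0$ and $\mathsf{bias}=o_P(\sqrt{d/n})$.

**Corollary 2.** *Under Assumption 1, for all $\varepsilon,\delta\in(0,1)$ and all large $n$, with probability at least $1-\delta$,*
$$R(\hat\pi)\le(1+\varepsilon)\sqrt{\frac{d\,H_*\log(V_{\max}/V_*)}{2n}}+C_\varepsilon\sqrt{\frac{V_*\,(d+\log(1/\delta))}n}. \tag{9}$$

By Section 2.1, the hypotheses of Theorem 1 of Athey and Wager (2017) imply Assumption 1. Since $H_*\le V_*$, the corollary contains their theorem. In (9), the logarithm multiplies neither the outcome noise nor the confidence term.

### 2.3 Two Illustrations

The functions $v$ and $\mathcal V$ are positive, nondecreasing and at most $V_{\max}$. Rescaling $u$ in (4) shows that $v(ay)\le a\,v(y)$ for $a\ge1$, and the same then holds for $\mathcal V$. Consequently,
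$$v(y)\ \le\ \mathcal V(y)=y\int_y^\infty\frac{v(z)}{z^2}\,dz\ \le\ v(y)\Big(1+\log\frac{V_{\max}}{v(y)}\Big). \tag{10}$$
The right side is what one obtains by localizing on a single variance level. Either inequality can give the correct order.

*Effects that cross zero.* Let $\tau(X)$ be uniform on $[-1,1]$ and let $\sigma^2(x)=1$. The largest probability that can be misassigned at cost $y\le1/2$ is $\sqrt{2y}$, so $v(L)\asymp\mathcal V(L)\asymp\sqrt L$. Theorem 1 gives regret of order $L^{1/4}\sqrt{d/n}$. The bound (2) is of order $\sqrt{d/n}$ however small $L$ is, and the right side of (10) loses a factor $\sqrt{\log(1/L)}$ in the regret.

*Effects bounded away from zero.* Suppose that $\beta_0=\operatorname{ess\,inf}|\tau|/s^2$ is positive. Then $v(y)\le y/\beta_0$. Placing $u$ where the infimum is nearly attained shows that $v(y)/y\to1/\beta_0$ as $y\to0$. By (10),
$$v(L)\sim L/\beta_0,\qquad \mathcal V(L)\sim L\log(1/L)/\beta_0\qquad(L\to0). \tag{11}$$
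Here the first term of (5) dominates, and Section 4 shows that it is exact.

## 3 Theoretical Development

The usual route to (2) groups policies by variance and applies an exponential bound with a single tilt parameter to each group. We instead let the tilt depend on $x$ through the ratio $|\tau(x)|/s^2(x)$. The empirical process then becomes a mixture of processes that live on nested subsets of $\mathcal X$, and each pays only for the entropy of its own subset.

In this section, $\mathcal A$ is a countable class of subsets of $\mathcal X$ with VC dimension at most $d$. We write $P$ and $P_n$ for population and sample averages, $\mathbf 1_A$ for $\mathbf 1\{X\in A\}$, and
$$\ell(A)=\mathbb E[|\tau|\mathbf 1_A],\qquad \nu(A)=\mathbb E[s^2\mathbf 1_A].$$
By (4), for every $y>0$,
$$\nu(A)\le v(y)\max\{1,\ell(A)/y\}. \tag{12}$$

### 3.1 Facts about the Policy Class

We use three published results. For a countable function class $\mathcal F$, put $S=\sup_{f\in\mathcal F}n|(P_n-P)f|$.

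**(F1)** For any probability measure $\mu$ and $0<r\le1$, the class $\mathcal A$ contains an $r$-net for the distance $\mu(A\triangle A')$ with at most $e(d+1)(2e/r)^d$ elements (Haussler, 1995).

**(F2)** Suppose that $\mathcal F$ has envelope $F$. Suppose also that, for every finitely supported probability measure $\mu$ and $0<r\le1$, its $L_2(\mu)$ covering number at radius $r\|F\|_{L_2(\mu)}$ is at most $(C/r)^{Cd}$. Then $\mathbb E S\le C\sqrt{nd}\,\|F\|_2$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). If in addition $F\le M$ and $\sup_f\|f\|_2\le\varsigma\le\|F\|_2$, then (Chernozhukov et al., 2014, Corollary 5.1)
$$\mathbb ES\le C\Big(\sqrt{nd\varsigma^2\log(e\|F\|_2/\varsigma)}+Md\log(e\|F\|_2/\varsigma)\Big).$$

**(F3)** If $|f|\le1/2$ and $\operatorname{Var}f\le\varsigma^2$ for all $f\in\mathcal F$, then $\log\mathbb Ee^{S-\mathbb ES}\le(e-2)(n\varsigma^2+2\mathbb ES)$ (Bousquet, 2002). In particular, $\log\mathbb Ee^S\le3\mathbb ES+n\varsigma^2$.

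For any function $\xi(O)$, apply (F1) to the $X$-marginal of the measure proportional to $\xi^2d\mu$. This shows that the classes $\{\xi\mathbf 1_A\}$ and $\{\xi(\mathbf 1_A-\mathbf 1_{A'})\}$, and their subclasses, satisfy the covering condition of (F2) with envelope $|\xi|$.

### 3.2 An Exponential Bound at One Scale

For a bounded function $\xi(O)$, define
$$T(\xi)=\sup_{A\in\mathcal A}\Big\{nP_n[\xi\mathbf 1_A]-nP[(e^\xi-1)\mathbf 1_A]\Big\}.$$

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there are $c_\varepsilon\in(0,1/2]$ and $C_\varepsilon$ such that, whenever $|\xi|\le c_\varepsilon$,*
$$2\log\mathbb Ee^{T(\xi)/2}\le(1+\varepsilon)\,d\log\big(1+n\mathbb E[\xi^2]/d\big)+C_\varepsilon d. \tag{13}$$

The coefficient of the logarithm is nearly $d$, and this is what produces the exact constant in Theorem 1.

### 3.3 Integrating over Scales

**Theorem 4.** *Let $g(O)$ satisfy $|g|\le\min\{B,|\Gamma|\}$. For $\varepsilon\in(0,1)$, $y>0$ and $t\ge0$, set*
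$$\rho=(1+\varepsilon)\sqrt{\frac{2d\,\mathcal V(y)}n}+C_\varepsilon\sqrt{\frac{(d+t)v(y)}n},$$
$$Z=\sup_{A\in\mathcal A}\Big\{(P-P_n)[g\mathbf 1_A]-\rho\max\{1,\ell(A)/y\}\Big\}.$$
*For a suitable $C_\varepsilon$, the inequality $Z\le C_\varepsilon B(d\log(en/d)+t)/n$ holds with probability at least $1-e^{-t}$, and also in expectation.*

### 3.4 Coupling with the Estimated Scores

Let $f=\operatorname{sign}(\tau)$ if $Q(\pi^*)\ge0$ and $f=-\operatorname{sign}(\tau)$ otherwise, with $\operatorname{sign}(0)=1$. Let $\mathcal A$ consist of the sets $A_\pi=\{\pi\ne f\}$ for $\pi\in\Pi$. This class has the same VC dimension as $\Pi$. With $g=f\Gamma\mathbf 1\{|\Gamma|\le B\}$, define
$$\Delta_B=\sup_{A\in\mathcal A}\Big|\frac1n\sum_{i=1}^nf(X_i)\widehat\Gamma_i\mathbf 1_A(X_i)-P[f\Gamma\mathbf 1_A]-(P_n-P)[g\mathbf 1_A]\Big|. \tag{14}$$
The next lemma is a variant of Lemma 4 of Athey and Wager (2017) that also absorbs the truncation error.

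**Lemma 5.** *The bound (8) holds. Moreover, there is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le C$ such that*
$$\Delta_B\le\mathsf{bias}+\Xi\sqrt{Kd/n}\,\big(\mathsf{err}+\mathsf{tail}(B)\big).$$

*Proof of Theorem 1.* Since $\pi=f\cdot(1-2\mathbf 1_{A_\pi})$, we have
$$R(\pi)=P[f\Gamma\mathbf 1_{A_\pi}]-P[f\Gamma\mathbf 1_{A_{\pi^*}}],$$
and $\hat\pi$ minimizes $\sum_if(X_i)\widehat\Gamma_i\mathbf 1_{A_\pi}(X_i)$. The same identity shows that $\ell(A_\pi)$ equals $L+R(\pi)$ if $Q(\pi^*)\ge0$, and $L-R(\pi)$ otherwise. In both cases,
$$\ell(A_\pi)\le L+R(\pi)\quad\text{for all }\pi\in\Pi. \tag{15}$$
Apply Theorem 4 with $\varepsilon/4$ in place of $\varepsilon$. By (14), (15) and $y\ge L$,
$$\begin{aligned}R(\hat\pi)&\le(P-P_n)[g\mathbf 1_{A_{\hat\pi}}]+(P_n-P)[g\mathbf 1_{A_{\pi^*}}]+2\Delta_B\\&\le\rho\,\big(1+R(\hat\pi)/y\big)+Z+(P_n-P)[g\mathbf 1_{A_{\pi^*}}]+2\Delta_B.\end{aligned}$$
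If the constant in (6) is large enough, then $\rho\le\varepsilon y/4$. Therefore
$$(1-\varepsilon/4)\,R(\hat\pi)\le\rho+Z+(P_n-P)[g\mathbf 1_{A_{\pi^*}}]+2\Delta_B.$$
The third term on the right has mean zero. By (12) and Bernstein's inequality, it is at most $\sqrt{2tv(y)/n}+2Bt/n$ with probability at least $1-e^{-t}$. Both claims now follow from Theorem 4 and Lemma 5, because $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$ and $2/(1-\varepsilon/4)\le3$. □

## 4 A Lower Bound at Every Distribution

Fix a distribution $P$ under which $X$ is atomless and $\mathbb E|\tau|>0$. Let $d=d_n=o(n)$ and $L=L_n\in(0,\mathbb E|\tau|/2]$. By (3), this interval contains all possible positive shortfalls. We assume one of the following:

- **(a)** $L$ does not depend on $n$.
- **(b)** $\Gamma$ is bounded, $s$ is bounded away from zero, and $\sqrt{d\,\mathcal V(L)/n}=o(L)$.

Given $\kappa_n\to0$, let $\mathcal P_n$ consist of the unconfounded distributions $P'$ that have the same propensity score as $P$ and satisfy
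$$|dP'/dP-1|\le\kappa_n,\qquad |Q_{P'}(\pi)-Q_P(\pi)|\le\kappa_nL\ \text{ for every measurable policy }\pi.$$
The density ratio refers to the law of $O$. Define
$$\mathcal M_n=\sup_\Pi\ \inf_{\hat\pi}\ \sup_{P'\in\mathcal P_n}\mathbb E_{P'}\big[R_{P'}(\hat\pi)\big].$$
The outer supremum is over finite classes with VC dimension at most $d$ and shortfall $L$ under $P$. The learner takes values in $\Pi$, may randomize, and may know $P$. The functions $v$ and $\mathcal V$ are computed under $P$.

**Theorem 6.** *Suppose that $\kappa_n\to0$ slowly enough. Then, for every $\varepsilon\in(0,1)$ and all large $n$,*
$$c\sqrt{\frac{d\,\mathcal V(L)}n}\le\mathcal M_n\le C\sqrt{\frac{d\,\mathcal V(L)}n}, \tag{16}$$
$$\left|\mathcal M_n-\sqrt{\frac{2d\,\mathcal V(L)}n}\right|\le\varepsilon\sqrt{\frac{d\,\mathcal V(L)}n}+C_\varepsilon\sqrt{\frac{d\,v(L)}n}. \tag{17}$$
*The constants $c$, $C$ and $C_\varepsilon$ do not depend on $P$. In particular, $\mathcal M_n\sim\sqrt{2d\,\mathcal V(L)/n}$ whenever $\mathcal V(L)/v(L)\to\infty$.*

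For example, suppose that $\Gamma$ is bounded and $|\tau|$ is bounded away from zero. If $L\to0$ and $d\log(1/L)=o(nL)$, then (11) gives
$$\mathcal M_n\sim\sqrt{\frac{2dL\log(1/L)}{\beta_0\,n}}.$$

To settle the question about (2), fix $\chi>0$ and $L\in(0,1/2)$. Consider a trial in which $X$ is uniform on $[0,1]$, $W$ and $\epsilon$ are fair signs, all three are independent, and
$$Y=\big(W+\sqrt{\chi L}\,\epsilon\big)/2. \tag{18}$$
Here $\tau\equiv1$ and $\sigma^2\equiv\chi L$. Any class with shortfall $L$ has
$$H_*=4L(1-L),\qquad V_*=H_*+\chi L,\qquad V_{\max}=1+\chi L.$$
These three quantities change by $o(1)$ over $\mathcal P_n$.

**Corollary 7.** *Given $\varepsilon\in(0,1)$ and $\chi>0$, let $P$ be as in (18) with $L$ fixed and small enough, and let $d=o(n)$. For all large $n$ there is a class of VC dimension at most $d$ and shortfall $L$ on which every learner satisfies*
$$R_{P'}(\hat\pi)\ge(1-\varepsilon)\sqrt{\frac{d\,H_*\log(V_{\max}/V_*)}{2n}}$$
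*with probability at least $1-\varepsilon$, under some $P'\in\mathcal P_n$.*

As $L\to0$, we have $H_*/V_*\to4/(4+\chi)$ and $V_{\max}/V_*\to\infty$. Hence the coefficient $1/2$ in (9) is exact, and no learner satisfies (2) with the logarithm deleted. For fixed $d$, the alternatives in the proof have density ratio $1+O(n^{-1/2})$. They therefore meet all the conditions of Athey and Wager (2017), with the nuisance functions of $P$ serving as estimates.

## 5 Discussion

The efficient variance $V_*$ measures how hard it is to evaluate the best policy. Learning that policy can be much easier, because only people whom nearly optimal policies can afford to misassign contribute noise to the comparison. It can also be harder, because there may be many different ways to spend the same welfare budget. The effective variance accounts for both effects.

Our results have three limits. When $\mathcal V(L)$ and $v(L)$ are comparable, we determine the minimax regret only up to universal constants, which we have not computed. The lower bound requires the shortfall to dominate the regret, so it does not cover $L=0$, although Theorem 1 does. Finally, Theorem 6 concerns the hardest class with given $d$ and $L$. A particular class may be easier, and class-specific bounds such as that of Demirer et al. (2019) can then be smaller.

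## 6 Proofs

We write $\phi(x)=e^x-1-x$. For $|x|<1$ we have $0\le\phi(x)\le x^2/(2(1-|x|))$.

### 6.1 Proof of Corollary 2

Let $q=|Q(\pi^*)|$. Since $\mathbb E|\tau|\le\sqrt{q^2+H_*}$, we have $qL\le H_*/4$. Also,
$$\mathbb E(|\tau|-q)^2\le\mathbb E(\pi^*\tau-Q(\pi^*))^2=H_*.$$
We claim that, pointwise,
$$\tau^2\le(1+\varepsilon)q|\tau|+(1+1/\varepsilon)(|\tau|-q)^2.$$
This is immediate if $|\tau|\le(1+\varepsilon)q$. Otherwise $|\tau|\le(1+1/\varepsilon)(|\tau|-q)$, and the claim follows from $\tau^2=q|\tau|+|\tau|(|\tau|-q)$.

Substituting in (4) gives $v(z)\le(1+1/\varepsilon)V_*+(1+\varepsilon)qz$. In the integral defining $\mathcal V$, use this bound for $z\ge V_*/V_{\max}$ and the bound $V_{\max}$ for smaller $z$. We obtain
$$\mathcal V(y)\le(2+1/\varepsilon)V_*+(1+\varepsilon)\,qy\log(V_{\max}/V_*).$$

Apply Theorem 1 with
$$t=\log(4/\delta),\qquad y=L+\sqrt{C_\varepsilon(d+t)V_{\max}/n},\qquad B=(n/d)^{1/4}.$$
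Under Assumption 1, $V_{\max}$ is bounded and $V_*$ is bounded away from zero. Thus $qy\le H_*/4+o(1)$. For large $n$ we get $v(y)\le C_\varepsilon V_*$ and
$$2\mathcal V(y)\le\tfrac12(1+\varepsilon)H_*\log(V_{\max}/V_*)+C_\varepsilon V_*.$$
The term of (7) proportional to $B$ is $o(\sqrt{d/n})$. Uniform integrability gives $\mathsf{tail}(B)\to0$, so $\Delta_B=o_P(\sqrt{d/n})$ by Lemma 5. Rescaling $\varepsilon$ yields (9). □

### 6.2 Proof of Lemma 3

Put $m=n\mathbb E[\xi^2]/d$, which we may assume is positive, and $\varsigma^2=\min\{\mathbb E[\xi^2],d/n\}$. Apply (F1) to the measure $A\mapsto\mathbb E[\xi^2\mathbf 1_A]/\mathbb E[\xi^2]$ at radius $\min\{1,1/m\}$. We obtain $\mathcal N\subseteq\mathcal A$ with
$$\log|\mathcal N|\le d\log(1+m)+Cd,$$
such that each $A\in\mathcal A$ has some $A'\in\mathcal N$ with $\mathbb E[\xi^2\mathbf 1_{A\triangle A'}]\le\varsigma^2$.

Let $T_1$ be defined as $T(\xi)$, with $\mathcal N$ in place of $\mathcal A$. Since $\mathbb Ee^{\xi\mathbf 1_A}\le\exp(P[(e^\xi-1)\mathbf 1_A])$, independence gives $\mathbb Ee^{T_1}\le|\mathcal N|$.

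Let $S$ be the supremum of $n|(P_n-P)[\xi(\mathbf 1_A-\mathbf 1_{A'})]|$ over pairs with $\mathbb E[\xi^2\mathbf 1_{A\triangle A'}]\le\varsigma^2$. The expression maximized in $T(\xi)$ equals
$$n(P_n-P)[\xi\mathbf 1_A]-nP[\phi(\xi)\mathbf 1_A],$$
and $0\le\phi(\xi)\le\xi^2$. Hence $T(\xi)\le T_1+S+d$. By Cauchy-Schwarz and (F3),
$$2\log\mathbb Ee^{T(\xi)/2}\le\log|\mathcal N|+3\mathbb ES+2d.$$
With $H=1+\log(1+m)$, (F2) gives $3\mathbb ES\le Cd(\sqrt H+c_\varepsilon H)$. Choose $c_\varepsilon\le1/2$ with $Cc_\varepsilon\le\varepsilon/2$. Since $C\sqrt H\le\varepsilon H/2+C^2/(2\varepsilon)$, we obtain (13). □

### 6.3 Proof of Theorem 4

Abbreviate $v=v(y)$ and $\mathcal V=\mathcal V(y)$. With $c_\varepsilon$ from Lemma 3, set
$$\gamma=\sqrt{\frac{2d\mathcal V}n},\qquad a=\frac\gamma y,\qquad b=\sqrt{\frac{d+t}{nv}},\qquad B'=\frac B{c_\varepsilon}.$$
Using the convention $0/0=0$, define
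$$h(x)=a\frac{|\tau(x)|}{s^2(x)}+b,\qquad \frac1{\lambda(x)}=\frac1{h(x)}+B',\qquad \xi=-\lambda(X)g.$$

*The cost of tilting.* We have $|\xi|\le c_\varepsilon$, and also $1-|\xi|\ge1-\lambda B'=\lambda/h$. Hence $\phi(\xi)/\lambda\le hg^2/2$. By (12),
$$P[\lambda^{-1}\phi(\xi)\mathbf 1_A]\le\frac a2\ell(A)+\frac b2\nu(A)\le\frac{\gamma+bv}2\max\{1,\ell(A)/y\}. \tag{19}$$

*The mixture.* Let $\omega$ be the measure on $[b,\infty]$ with density $r^{-2}$ on $[b,\infty)$ and an atom of mass $B'$ at infinity. Its total mass is $|\omega|=1/b+B'$, and
$$1/\lambda(x)=\int\mathbf 1\{h(x)\le r\}\,\omega(dr).$$
Put $\xi_r=\xi\mathbf 1\{h(X)\le r\}$. For every $A\in\mathcal A$,
$$\begin{aligned}n(P-P_n)[g\mathbf 1_A]-nP[\lambda^{-1}\phi(\xi)\mathbf 1_A]&=\int\Big(nP_n[\xi_r\mathbf 1_A]-nP[(e^{\xi_r}-1)\mathbf 1_A]\Big)\omega(dr)\\&\le\int T(\xi_r)\,\omega(dr).\end{aligned} \tag{20}$$
Let $k_r$ be the right side of (13) for $\xi_r$, and define $U$ by
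$$\int T(\xi_r)\,\omega(dr)=\int k_r\,\omega(dr)+2|\omega|U.$$
Jensen's inequality for $\omega/|\omega|$ and Lemma 3 give $\mathbb Ee^U\le1$. Thus $\mathbb P[U>t]\le e^{-t}$ and $\mathbb EU\le0$.

*The entropy integral.* Let $F(r)=\nu(\{h\le r\})$. Since $\lambda\le h$, we have $\mathbb E[\xi_r^2]\le r^2F(r)$ for finite $r$. As $nb^2v/d=1+t/d$,
$$\log\big(1+n\mathbb E[\xi_r^2]/d\big)\le\log(2+t/d)+2\log(r/b)+\log_+(F(r)/v).$$
The first two terms integrate over $[b,\infty)$ against $\omega$ to at most $(3+t/d)/b$.

For the third term, suppose that $0<m\le F(r)$. The function $u=(m/F(r))\mathbf 1\{h\le r\}$ has $\mathbb E[s^2u]=m$ and $\mathbb E[|\tau|u]\le mr/a$. Hence $m\le v(mr/a)$. Substituting $z=mr/a$ and using (10),
$$\begin{aligned}\int_b^\infty\log_+\frac{F(r)}v\,\frac{dr}{r^2}&=\int_v^\infty\!\!\int_b^\infty\mathbf 1\{m\le F(r)\}\,\frac{dr}{r^2}\,\frac{dm}m\\&\le\frac1a\int_v^\infty\!\!\int_0^\infty\mathbf 1\{m\le v(z)\}\,\frac{dz}{z^2}\,dm\\&=\frac1a\int_y^\infty\frac{v(z)-v}{z^2}\,dz=\frac{\mathcal V-v}{\gamma}\le\frac{n\gamma}{2d}.\end{aligned}$$
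At the atom, $\mathbb E[\xi_\infty^2]\le1$ gives $k_\infty\le C_\varepsilon d\log(en/d)$. Since $(d+t)/(nb)=bv$, these bounds combine to
$$\frac1n\Big(\int k_r\,\omega(dr)+2|\omega|t\Big)\le(1+\varepsilon)\frac\gamma2+C_\varepsilon bv+C_\varepsilon B\,\frac{d\log(en/d)+t}n.$$
Now $bv=\sqrt{(d+t)v/n}$. Together with (19) and (20), this gives
$$Z\le C_\varepsilon B\,\frac{d\log(en/d)+t}n+\frac{2|\omega|(U-t)}n.$$
The last term is nonpositive with probability at least $1-e^{-t}$, and it has nonpositive mean. □

### 6.4 Proof of Lemma 5

Let fold $k$ have size $n_k$ and sample average $P_{n,k}$. Put
$$D_k=f\widehat\Gamma^{(-k)}-g,\qquad S_k=\sup_{A\in\mathcal A}n_k\big|(P_{n,k}-P)[D_k\mathbf 1_A]\big|.$$
The expression inside the absolute value in (14) equals
$$\sum_k\frac{n_k}n\Big((P_{n,k}-P)[D_k\mathbf 1_A]+P[f(\widehat\Gamma^{(-k)}-\Gamma)\mathbf 1_A]\Big).$$
Therefore $\Delta_B\le\mathsf{bias}+\sum_kS_k/n$.

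Conditionally on the other folds, $D_k$ is a fixed function. By (F2), the conditional mean of $S_k$ is at most $C\sqrt{n_kd}\,\|D_k\|_2$. We also have $\|D_k\|_2\le\mathsf{err}+\mathsf{tail}(B)$ and $\sum_k\sqrt{n_k}\le\sqrt{Kn}$. This proves (8), and the second claim holds with $\Xi=(Kdn)^{-1/2}\sum_kS_k/\|D_k\|_2$. □

### 6.5 Proof of Theorem 6

Write $v=v(L)$ and $\mathcal V=\mathcal V(L)$. In both regimes, $\sqrt{d\mathcal V/n}=o(L)$. With $l=L/\mathbb E|\tau|$, constant choices of $u$ in (4) give
$$v\ge V_{\max}\,l,\qquad \mathcal V\ge V_{\max}\,l\log(e/l). \tag{21}$$

**Upper bounds.** Let $P'\in\mathcal P_n$. The score $\Gamma$ built from $P$ is conditionally unbiased for the treatment effect $\tau'$ under $P'$, because the propensities agree. We apply Theorem 1 under $P'$ to the learner that uses this score, so that $\mathsf{err}=\mathsf{bias}=0$. Primes denote the resulting quantities.

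If $p'$ is the density ratio of the covariate laws, the definition of $\mathcal P_n$ gives $\mathbb E|\tau'p'-\tau|\le\kappa_nL$. Hence
$$L'\le y:=(1+\kappa_n)L,\qquad v'(z)\le(1+\kappa_n)\,v(z+\kappa_nL).$$
It follows that $v'(y)\le(1+2\kappa_n)^2v$ and $\mathcal V'(y)\le(1+2\kappa_n)^2\mathcal V$. In particular, (6) holds with $t=0$ for large $n$.

It remains to show that the remainders are $o(\sqrt{d\mathcal V/n})$. In regime (a), this holds with $B=(n/d)^{1/4}$. In regime (b), take $B=\|\Gamma\|_\infty$, so that $\Delta_B=0$. By (21), we can write $d/n=\alpha l/\log(e/l)$ with $\alpha\to0$. Then
$$\frac dn\log^2\frac{en}d\le\alpha\big(2+\log(1/\alpha)\big)^2\,l\log(e/l)=o(\mathcal V).$$
This proves the upper bounds in (16) and (17).

**A family of hard classes.** The construction follows the hierarchy of the generalized random energy model of Derrida (1985). Put $f=\operatorname{sign}(\tau)$ and $G=f\Gamma$, so that $\mathbb E[G\mid X,W]=|\tau(X)|$.

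We need a bounded version $\widetilde G$ of $G$. In regime (b), let $\widetilde G=G$. In regime (a), let $\bar\epsilon$ be $G-|\tau|$ clipped at $\pm(n/d)^{1/4}$, and set
$$\widetilde G=\min\{|\tau|,(n/d)^{1/4}\}+\bar\epsilon-\mathbb E[\bar\epsilon\mid X,W].$$
Then $\|\widetilde G\|_\infty\le3(n/d)^{1/4}$ and $\|\widetilde G-G\|_2\to0$. In both regimes, $\mathbb E[\widetilde G\mid X,W]$ depends only on $X$.

A *design* has fixed parameters $N\in\{2,3,\dots\}$, $I>0$ and $p\in(0,1]$. It also has disjoint sets $S_1,\dots,S_J$ with $\nu(S_k)>0$, and fractions $u_k>0$, such that
$$N^ku_k\le\tfrac12,\qquad \sum_ku_k\ell(S_k)\le L. \tag{22}$$
The sets and fractions may depend on $n$ only in regime (b). Define
$$w_k=u_k\nu(S_k),\qquad \lambda_k=\sqrt{\frac{2Id}{nw_k}},\qquad r=\sum_k\lambda_kw_k,\qquad \varrho=N^{-p}e^{p(1+p)I}.$$

**Lemma 8.** *Suppose that $\varrho<1$, $r=o(L)$ and $\max_k\lambda_k\|\widetilde G\|_\infty\to0$. If $\kappa_n\to0$ slowly enough, then for large $n$ there are a finite class of VC dimension at most $d$ and shortfall $L$, and distributions $P_\theta\in\mathcal P_n$, with the following properties. Every policy in the class has regret at most $(1+o(1))r$ under every $P_\theta$. Every learner satisfies*
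$$\max_\theta\mathbb E_\theta[R_\theta(\hat\pi)]\ge r\left(1-\Big(\sum_{k=1}^J\varrho^k\Big)^{1/(1+p)}-o(1)\right).$$

*Proof.* Lyapunov's convexity theorem lets us split a set into pieces that carry prescribed fractions of finitely many atomless finite signed measures at once. Apply it to the measures $A\mapsto\mathbb E[\psi\mathbf 1_A]$ for $\psi\in\{G,\widetilde G,\widetilde G^2,\widetilde GG\}$. Inside $S_k$ we obtain $dN^k$ disjoint *cells*, each carrying the fraction $u_k/d$ of $S_k$. Identify them with the depth-$k$ nodes of $d$ complete $N$-ary trees of depth $J$.

By (22), the cells use at most half of the total mass $\mathbb E|\tau|$ of $\ell$. So there is a set $S_0$, disjoint from all cells, with $\ell(S_0)=L-\sum_ku_k\ell(S_k)$.

Let $\theta$ select one root-to-leaf path in each tree. Let $A_\theta$ be the union of $S_0$ and the selected cells, and put $\pi_\theta=f\cdot(1-2\mathbf 1_{A_\theta})$. Since $\ell(A_\theta)=L\le\mathbb E|\tau|/2$, the class $\{\pi_\theta\}$ has shortfall $L$.

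No two points in the same tree can be shattered. If their cells lie on a common path, membership of one point in $A_\theta$ implies membership of the other. If not, they never both belong to $A_\theta$. Points outside the cells have constant labels, so the VC dimension is at most $d$.

*The alternatives.* Let $h_\theta$ equal $\lambda_k$ on the selected cells of depth $k$, and zero elsewhere. Define
$$\frac{dP_\theta}{dP}=\frac{1-h_\theta(X)\widetilde G}{\zeta},\qquad \zeta=1-\mathbb E[h_\theta\widetilde G].$$
The constant $\zeta$ does not depend on $\theta$, and the ratio tends to one uniformly. The propensity score is unchanged, because $\mathbb E[\widetilde G\mid X,W]$ depends only on $X$. Drawing each $Y(w)$ from the law of $Y$ given $(X,W=w)$, independently of $W$ given $X$, makes $P_\theta$ unconfounded.

For every policy,
$$|Q_\theta(\pi)-Q_P(\pi)|\le\mathbb E\big[|G|\,|dP_\theta/dP-1|\big].$$
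In regime (a), this is $o(1)=o(L)$. In regime (b), it is $O(r)=o(L)$, since $\mathbb E[h_\theta G^2]=r$ and $|1-\zeta|=\mathbb E[h_\theta|\tau|]\le r/\inf s$. Thus $P_\theta\in\mathcal P_n$ when $\kappa_n$ decays slowly enough.

*Reduction to testing.* For any $\theta'$,
$$\mathbb E_\theta[G\mathbf 1_{A_{\theta'}}]=\big(L-\mathbb E[h_\theta\widetilde GG\mathbf 1_{A_{\theta'}}]\big)/\zeta.$$
On a cell of depth $k$, both $\widetilde GG$ and $\widetilde G^2$ integrate to $(1+o(1))w_k/d$, uniformly in $k$. Hence $\pi_\theta$ is optimal under $P_\theta$, and all regrets are at most $(1+o(1))r$. Each tree in which $\theta'$ and $\theta$ choose different first nodes contributes $(1+o(1))r/d$ to the regret, and the other trees contribute nonnegative amounts. It therefore suffices to bound the probability of guessing the first node of one tree when $\theta$ is uniform.

Replace the sample by a Poisson process with intensity $n'(1-h_\theta\widetilde G)\,dP$, where $n'=(n+n^{2/3})/\zeta$. Its size is at least $n$ with a probability that does not depend on $\theta$ and tends to one. On that event it supplies $n$ independent draws from $P_\theta$. A bound on the success probability in the Poisson model thus transfers to the original model up to $o(1)$. In the Poisson model the trees are independent, so only the cells of the given tree are informative.

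*The testing bound.* We use a fractional moment argument in the style of Gallager (1965). Let $\mathbb E_0$ refer to the intensity $n'P$. For a cell $\mathcal C$ of depth $k$, let $\Lambda_{\mathcal C}$ be the likelihood ratio for tilting that cell alone. Under $\mathbb E_0$ these variables are independent and have mean one. Uniformly in $\mathcal C$,
$$\begin{aligned}\log\mathbb E_0\Lambda_{\mathcal C}^{1+p}&=n'\,\mathbb E\Big[\big((1-\lambda_k\widetilde G)^{1+p}-1+(1+p)\lambda_k\widetilde G\big)\mathbf 1_{\mathcal C}\Big]\\&=p(1+p)I+o(1).\end{aligned}$$
At a leaf, set $M_{\mathcal C}=\Lambda_{\mathcal C}$. At any other cell, let $M_{\mathcal C}$ be $\Lambda_{\mathcal C}$ times the average of $M$ over its children. At depth one, $M_{\mathcal C}$ is the likelihood ratio given that the path starts at $\mathcal C$.

Suppose that $M_1,\dots,M_N$ are independent and nonnegative with mean one, and let $\bar M$ be their average. Conditional Jensen and subadditivity of $x^p$ give
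$$\mathbb E\bar M^{1+p}=\frac1N\sum_i\mathbb E[M_i\bar M^p]\le\frac1N\sum_i\mathbb E\big[M_i(1+M_i/N)^p\big]\le1+N^{-p}\max_i\mathbb EM_i^{1+p}.$$
Let $x_k$ be the maximum of $N^{-p}\mathbb E_0M_{\mathcal C}^{1+p}$ over cells of depth $k$, and put $x_{J+1}=0$. The last two displays give $x_k\le(\varrho+o(1))(1+x_{k+1})$. As $\varrho<1$, it follows that $x_1\le\sum_{k\le J}\varrho^k+o(1)$.

The best success probability is $N^{-1}\mathbb E_0\max_{\mathcal C}M_{\mathcal C}$, where $\mathcal C$ ranges over the $N$ cells of depth one. This is at most
$$N^{-1}\Big(\sum_{\mathcal C}\mathbb E_0M_{\mathcal C}^{1+p}\Big)^{1/(1+p)}\le x_1^{1/(1+p)}.$$
Summing over the $d$ trees proves the lemma. □

**Choosing the design.** Order $\mathcal X$ by increasing $|\tau|/s^2$, and split ties using atomlessness. This gives nested sets $D_m$ with $\nu(D_m)=m$ for $0\le m\le V_{\max}$. By the Neyman-Pearson lemma, $\Psi(m)=\ell(D_m)$ is the minimum of $\mathbb E[|\tau|u]$ subject to $\mathbb E[s^2u]=m$. The function $\Psi$ is continuous, convex and nondecreasing, with $\Psi(0)=0$. Thus $v(z)=\max\{m:\Psi(m)\le z\}$, and Fubini's theorem gives
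$$\mathcal V=\int_0^{V_{\max}}\min\{1,L/\Psi(m)\}\,dm. \tag{23}$$
In regime (a), any fixed design has $\lambda_k=O(\sqrt{d/n})$ and $r=O(\sqrt{d/n})$, so the two limit conditions of Lemma 8 hold. Below we need to check them only in regime (b).

*One level.* Take $J=1$, $S_1=D_v$, $u_1=1/4$, $N=2$, $p=1$ and $I=1/8$. Then (22) holds and $r=\frac14\sqrt{dv/n}=o(L)$. By (21), $\lambda_1=4r/v=O(r/L)\to0$. Since $\sqrt\varrho=e^{1/8}/\sqrt2<0.81$, Lemma 8 gives, for large $n$,
$$\mathcal M_n\ge0.04\sqrt{dv/n}. \tag{24}$$

*Many levels.* Take $p=\varepsilon$ and $I=(1-\varepsilon)\log N$, so that $\varrho=N^{-\varepsilon^3}$. Choose $N\ge1/\varepsilon$, depending only on $\varepsilon$, such that $\varrho/(1-\varrho)\le\varepsilon^2$. Then $(\sum_k\varrho^k)^{1/(1+p)}\le\varepsilon$.

Consider those $n$ for which $\mathcal V>4Nv$. Put $m_k=4vN^k$, and let $J$ be the largest index with $m_J\le V_{\max}$. Since $V_{\max}\ge\mathcal V>m_1$, we have $J\ge1$. Define
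$$S_k=D_{m_k}\setminus D_{m_{k-1}},\qquad q_k=\frac{\ell(S_k)}{\nu(S_k)},\qquad \Sigma=\sum_{k=1}^J\frac1{q_k},\qquad w_k=\frac L{q_k^2\Sigma},$$
and $u_k=w_k/\nu(S_k)$.

Because $v<V_{\max}$, we have $\Psi(v)=L$. Convexity then gives $q_k\ge L/v$, so that $w_k\le L/q_k\le v$. Also, $\nu(S_k)=(1-1/N)m_k\ge2vN^k$. It follows that $N^ku_k\le1/2$ and $\sum_ku_k\ell(S_k)=\sum_kw_kq_k=L$, which is (22). Direct substitution gives
$$r=\sqrt{2IdL\Sigma/n},\qquad \lambda_k=q_kr/L.$$

We now compare $L\Sigma$ with $\mathcal V$. On $[m_{k-1},m_k]$, convexity gives $L\le\Psi(m)\le q_km_k$, and so (23) yields $L\Sigma\le2\mathcal V$. Hence $r=o(L)$. In regime (b) we have $q_k\le1/\inf s$, so $\max_k\lambda_k\to0$ as required.

In the other direction, for $m\ge m_k$ convexity gives
$$\Psi(m)\ge q_k(m-m_{k-1})\ge(1-1/N)q_km.$$
Use this in (23) on $[m_k,\min\{m_{k+1},V_{\max}\}]$ for $k=1,\dots,J$, and bound the integrand by one on $[0,m_1]$. We obtain
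$$\mathcal V\le4Nv+\frac{L\Sigma\log N}{1-1/N}.$$
Since $1-1/N\ge1-\varepsilon$, this implies
$$r\ge(1-\varepsilon)\sqrt{2d(\mathcal V-4Nv)/n}. \tag{25}$$
By Lemma 8, for all large $n$,
$$\mathcal M_n\ge(1-\varepsilon)^3\sqrt{2d(\mathcal V-4Nv)_+/n}, \tag{26}$$
the inequality being trivial when $\mathcal V\le4Nv$.

Rescaling $\varepsilon$ in (26) gives the lower bound in (17). For (16), fix $\varepsilon=1/2$ and the corresponding $N$. Use (26) when $\mathcal V\ge8Nv$, and (24) otherwise.

Finally, only countably many values of $\varepsilon$ are needed. Countably many null sequences are eventually dominated by a single null sequence, so one choice of $\kappa_n$ serves for all of them. □

### 6.6 Proof of Corollary 7

The trial (18) falls under regime (b). Here $v(y)=V_{\max}\min\{y,1\}$, so $\mathcal V(L)=V_{\max}L\log(e/L)$. As $L\to0$,
$$v(L)/\mathcal V(L)\to0,\qquad 2\mathcal V(L)\sim\tfrac12H_*\log(V_{\max}/V_*).$$
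Use the design with many levels, with a parameter $\varepsilon'$ in place of $\varepsilon$. By Lemma 8, the regret never exceeds $(1+o(1))r$, and under some $P_\theta$ its mean is at least $(1-\varepsilon'-o(1))r$.

Apply Markov's inequality to the difference between this ceiling and the regret. It shows that the regret is at least $(1-\sqrt{\varepsilon'})r$ with probability at least $1-\sqrt{\varepsilon'}-o(1)$. The claim follows from (25) by choosing first $\varepsilon'$ and then $L$ small enough. □
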